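\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Prec}{\mathrm{Prec}}
\newcommand{\Rec}{\mathrm{Rec}}
\newcommand{\cPrec}{\mathrm{cPrec}}
\newcommand{\cRec}{\mathrm{cRec}}
\newcommand{\sPrec}{\mathrm{symPrec}}
\newcommand{\sRec}{\mathrm{symRec}}

\title{An Exact Spectral Criterion for the Asymmetry of Precision and Recall,\\ and the Collapse of Their Symmetric Versions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nearest-neighbor Precision and Recall can score a slightly contracted generator and a slightly expanded one in opposite ways. This asymmetry has been attributed to having fewer than exponentially many samples, and symmetric versions of the metrics have been proposed to remove it. We determine exactly when it emerges for Gaussian features, for every covariance, dimension and growth rate of the sample size $N$. Two explicit sums over the covariance spectrum, $\kappa_N$ and $h_N$, give the answer. The asymmetry emerges if and only if $\kappa_N\to\infty$. A perfect generator receives vanishing Precision and Recall if and only if $h_N\to\infty$. For isotropic features in dimension $d$, these failures last until $N$ reaches $d^{d/2}$ and $d^{d/4}$, up to factors exponential in $d$. For power-law spectra they never end. We also prove that symmetric Precision and Recall are exponentially small in $h_N$ for all rescalings of the data by a factor in $[1/2,2]$, including the identity. Finally, we show that both the asymmetry and this collapse occur for every distribution on a compact manifold of any shape, once it is observed through Gaussian noise with a power-law spectrum.
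\end{abstract}

\section{Introduction}

A generative model can fail by producing unrealistic samples or by missing part of the data. Precision and Recall \citep{sajjadi,kynk} are the standard way of telling these failures apart. Let $X_1,\dots,X_N$ be drawn from the real distribution $p_r$ and $Y_1,\dots,Y_N$ from the generated distribution $p_g$, all independently. For $1\le K<N$, let $N_K(X_i)$ be the closed ball around $X_i$ that reaches its $K$-th nearest other real sample, and put $\hat S_r=\bigcup_i N_K(X_i)$. Then
\[
\mathrm{Precision}=\frac1N\sum_j 1(Y_j\in\hat S_r),\qquad
\mathrm{cRecall}=\frac1N\sum_i 1\big(N_K(X_i)\text{ contains some }Y_j\big).
\]
The second quantity is the Coverage of \citet{naeem}. Exchanging the two samples defines Recall and cPrecision, respectively.

\citet{ka} discovered that in high dimensions a generator just inside the data gets Precision near one and Recall near zero, while a generator just outside gets the reverse. They analyzed this \emph{emergent asymmetry} for spheres with sub-exponentially many samples, and proposed the metrics
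\[
\mathrm{symPrecision}=\min(\mathrm{Precision},\mathrm{cPrecision}),\qquad
\mathrm{symRecall}=\min(\mathrm{Recall},\mathrm{cRecall}).
\]
They conjectured that the shape of the support is not essential, and asked for necessary conditions and for finite-sample bounds. Behind these requests lie three practical questions. Which property of the data causes the asymmetry? Do more samples cure it? Do the symmetric metrics cure it?

We answer these questions for Gaussian features, the model that also underlies the Fr\'echet Inception Distance \citep{fid}. The cause is the number of principal components whose variance is comparable to a cutoff set by $N$. More samples lower the cutoff, and this can make the number grow. The symmetric metrics then tend to zero for every rescaled generator, the correct one included.

Section~\ref{sec:example} shows the mechanism on one fixed distribution. Section~\ref{sec:theory} gives the exact criterion, and Section~\ref{sec:sym} gives finite-sample bounds for the symmetric metrics. Section~\ref{sec:manifold} treats non-Gaussian data near arbitrary manifolds. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work and what remains open.

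\section{A Motivating Example}\label{sec:example}

Let the real features be $X=(z_1,z_2/2,z_3/3,\dots)\in\ell^2$ with independent standard normal $z_j$. This is an idealized version of the power-law spectra measured in learned representations \citep{alphareq}. Let the generator produce an independent copy of $sX$, as in the feature-scaling experiment of \citet{ka}. We keep the distribution fixed and let only $N$ grow.

All these distributions have the same support, and nearest-neighbor distances tend to zero, so one might expect the metrics to recover. Our results show that they do not. For each fixed $K$, the pair (Precision, Recall) tends to
\[
(1,0)\ \text{ at } s=0.8,\qquad (0,0)\ \text{ at } s=1,\qquad (0,1)\ \text{ at } s=1.2,
\]
and both symmetric metrics tend to zero in all three cases.

The following heuristic, which the appendices make rigorous, explains why. A small ball around $x$ behaves like a window $e^{-t\|x-y\|^2/2}$ for a suitable $t$. Consider a principal component of variance $\lambda$, rescaled to variance one, and put $a=t\lambda/(1+t\lambda)$. A data point seen through the window has this coordinate equal to $ax+\sqrt{1-a}\,\xi$, with $\xi$ standard normal. For a random center $x$, its variance is
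\[
a^2+(1-a)=1-a(1-a).
\]
Thus a neighbor of a data point is slightly \emph{less variable} than a data point. The deficit $a(1-a)$ is negligible when $t\lambda$ is very large or very small, and is largest at $t\lambda=1$. When many components lie near this cutoff, the deficits accumulate. The balls then spend their mass on a small, contracted part of the distribution and miss most of it.

\section{The Criterion for Emergent Asymmetry}\label{sec:theory}

Let $\gamma$ be a centered nondegenerate Gaussian measure on a separable Hilbert space $H$ of finite or infinite dimension, with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. Let $\gamma_s$ be the law of $sX$ for $X\sim\gamma$. We take $p_r=\gamma$ and $p_g=\gamma_s$ with $s\in[1/2,2]$, and write $\Prec(s)$, $\Rec(s)$, and so on for the \emph{expected values} of the metrics. Exchanging the samples and rescaling gives
\begin{equation}\label{eq:swap}
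\Rec(s)=\Prec(1/s),\qquad \cPrec(s)=\cRec(1/s),\qquad \sRec(s)=\sPrec(1/s).
\end{equation}

For $t>0$ define
\[
a_j(t)=\frac{t\lambda_j}{1+t\lambda_j},\qquad w_j(t)=a_j(t)\big(1-a_j(t)\big),\qquad
\Lambda(t)=\frac12\sum_j\big(\log(1+t\lambda_j)-a_j(t)\big).
\]
The function $\Lambda$ increases from $0$ to $\infty$. The sample size selects the scale $T$ with $\Lambda(T)=1+\log N$, and our two spectral quantities are
\begin{equation}\label{eq:kh}
\kappa_N=\sum_j w_j(T),\qquad h_N=\sum_j w_j(T)^2\ \le\ \kappa_N.
\end{equation}
Both are soft counts of the eigenvalues near $1/T$, and both can be computed from the spectrum and $N$.

\begin{theorem}\label{thm:main}
Fix $K$ and let $N\to\infty$. The space $H$, the measure $\gamma$ and the factor $s\in[1/2,2]$ may depend on $N$ in an arbitrary way.
\begin{enumerate}
\item[(a)] For $s\ge1$, we have $\Prec(s)\to0$ if and only if $h_N+(s-1)\kappa_N\to\infty$.
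\item[(b)] For $s\le1$, we have $\Prec(s)\to1$ if $(1-s)\kappa_N/(1+h_N)\to\infty$, and also if $s\le0.9$ and $\kappa_N\to\infty$. We have $\Prec(s)\to0$ if $h_N\to\infty$ and $(1-s)\kappa_N/h_N\to0$.
\item[(c)] If $h_N+(s-1)_+\kappa_N$ is bounded, then $\lim_{K\to\infty}\liminf_{N\to\infty}\Prec(s)=1$.
\end{enumerate}
\end{theorem}
\noindent\emph{Proof.} In Appendix~\ref{app:main}.

\medskip
The generators $\gamma_{1-\Delta}$ and $\gamma_{1+\Delta}$ displace every point by the same distance, so they form the kind of pair for which the asymmetry was formulated. Theorem~\ref{thm:main} and \eqref{eq:swap} immediately give the following.

\begin{corollary}\label{cor:main}
Fix $K$ and $\Delta\in[0.12,\,0.5]$, and let $N\to\infty$.
\begin{enumerate}
\item[(a)] The pair $(\Prec,\Rec)$ tends to $(1,0)$ at $s=1-\Delta$ and to $(0,1)$ at $s=1+\Delta$ if and only if $\kappa_N\to\infty$. When $h_N=o(\kappa_N)$, this holds for every fixed $\Delta\in(0,0.5]$.
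\item[(b)] The Precision and Recall of the perfect generator $p_g=p_r$ tend to zero if and only if $h_N\to\infty$.
\end{enumerate}
\end{corollary}

When $\kappa_N$ is bounded, Theorem~\ref{thm:main}(c) says that for large $K$ both metrics are close to one at every $s$. This is the intended answer, since the supports coincide. When $h_N\to\infty$, part (b) locates the jump of Precision. It occurs at a contraction $1-s$ of order $h_N/\kappa_N$, away from the correct generator.

The table lists the orders of the two quantities in standard cases. They follow by solving $\Lambda(T)=1+\log N$. In the isotropic case $T\asymp\sqrt{\log N/d}$ or $T\asymp N^{2/d}$. For a power law, each sum above is of order $t^{1/\alpha}$ when $t\ge1$.

\begin{center}
\begin{tabular}{lll}
\toprule
Spectrum & $\kappa_N$ & $h_N$\\
\midrule
$\lambda_1=\dots=\lambda_d=1$, with $\log N\le d$ & $\sqrt{d\log N}$ & $\log N$\\
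$\lambda_1=\dots=\lambda_d=1$, with $\log N\ge d$ & $dN^{-2/d}$ & $dN^{-4/d}$\\
$\lambda_j\asymp j^{-\alpha}$, with $\alpha>1$ & $\log N$ & $\log N$\\
$\lambda_j\asymp 2^{-j}$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{center}

In the isotropic case the asymmetry emerges exactly when $N^{2/d}=o(d)$, and the perfect generator collapses exactly when $N^{4/d}=o(d)$. No sample size of the form $e^{Cd}$ avoids either failure. Dimension alone does not decide the matter: the last two rows are both infinite-dimensional, and they behave in opposite ways. The criterion also does not rest on concentration of distances, since it covers regimes in which the nearest neighbor is far closer than a typical point.

\section{Symmetric Precision and Recall}\label{sec:sym}

Taking the minimum of two oppositely biased metrics is useful if there is a range of $s$ on which both are large. The next theorem shows that there is no such range when $h_N$ is large. Precision is still small at contractions where cPrecision has already vanished.

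\begin{theorem}\label{thm:sym}
There are universal constants $C,c,\delta>0$ such that for every $\gamma$ and all $1\le K<N$,
\[
\Prec(s)\le CK^2e^{-ch_N}\qquad\text{whenever}\quad 1-\delta h_N/\kappa_N\le s^2\le4,
\]
and
\[
\sup_{1/2\le s\le2}\ \max\{\sPrec(s),\,\sRec(s)\}\le CK^2e^{-ch_N}.
\]
\end{theorem}
\noindent\emph{Proof.} In Appendix~\ref{app:sym}.

\medskip
The bound is $CK^2N^{-c}$ for isotropic features with $\log N\le d$. It has the same form for any fixed power-law spectrum, with constants depending on the spectrum. In these cases the symmetric metrics tend to the zero function of $s$, even if $K$ grows like a small power of $N$. In particular, Precision and its complement need not agree in the large-sample limit when the distributions are equal: $\Prec(1)\to0$, whereas $\cPrec(1)\to1-2^{-K}$ for fixed $K$ \citep{naeem}.

\section{Data Near Arbitrary Manifolds}\label{sec:manifold}

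Real features are not Gaussian, and a common model is a low-dimensional signal observed with noise. Let $\pi$ be any probability measure on $H$ whose support has finite upper box dimension, meaning that it is covered by $O(\eta^{-n})$ sets of diameter $\eta\le1$ for some $n$. Every distribution on a compact smooth submanifold qualifies, whatever its curvature, topology or number of components. So does every finite mixture of point masses. Put $p_s=\pi*\gamma_s$. The generator $p_s$ has the correct signal and $s$ times the correct amount of noise.

\begin{theorem}\label{thm:manifold}
Fix $\pi$ as above, a Gaussian $\gamma$ with $\lambda_j\asymp j^{-\alpha}$ for some $\alpha>1$, an integer $K$, and $s\in[1/2,2]$. Let $p_r=p_1$ and $p_g=p_s$. As $N\to\infty$, the following hold in expectation.
\begin{enumerate}
\item[(a)] Precision is $O(N^{-c})$ if $s\ge1$, and Recall is $O(N^{-c})$ if $s\le1$.
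\item[(b)] Precision tends to one if $s\le0.9$, and Recall tends to one if $s\ge1/0.9$.
\item[(c)] symPrecision and symRecall are $O(N^{-c})$ for every $s$.
\end{enumerate}
Here $c>0$ and the implied constants may depend on the fixed data.
\end{theorem}
\noindent\emph{Proof.} In Appendix~\ref{app:manifold}.

\medskip
In this model the geometry of the manifold has no effect on the limits, and being ``inside'' means having too little noise. This is a noisy counterpart of the conjecture of \citet{ka}. It does not settle their literal statement, which concerns noiseless boundaries of compact sets.

\section{Related Works}\label{sec:related}

\textbf{Failures of fidelity and diversity metrics.} The closest work is \citet{ka}, which supplies the phenomenon, the scaling experiment and the symmetric metrics. Our proofs do not use its propositions. \citet{naeem} observed numerically that identical Gaussians receive Precision and Recall well below one, and \citet{raisa} collected synthetic tests that existing metrics fail. \citet{gicdm} traced such failures to hubness and proposed a correction. They and \citet{vashist} gave examples in which the symmetric metrics score different distributions too highly. Our results give necessary and sufficient conditions, and prove the opposite error: the symmetric metrics reject the true distribution.

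\textbf{Hubness.} \citet{nrt} showed, for independent identically distributed coordinates, that a typical point is nobody's nearest neighbor when the dimension tends to infinity first and the sample size afterwards. \citet{hubs} developed the link between hubs and closeness to the mean, and \citet{low} the link with density gradients. \citet{cf} described how a difference of scale distorts graph-based two-sample tests. Corollary~\ref{cor:main}(b) gives the exact range of spectra and sample sizes in which the effect of \citet{nrt} occurs for Gaussians.

\textbf{Gaussian balls in Hilbert space.} \citet{preiss} constructed a Gaussian measure for which small balls draw almost all their mass from a fixed set of measure less than one. \citet{prt} strengthened this example, and \citet{wang} recently characterized, in terms of the spectrum, the Gaussian measures satisfying the Lebesgue differentiation theorem. The set in our Lemma~\ref{lem:hub} is in the spirit of Preiss's construction. Those works concern one measure as the radius tends to zero, and we do not use their results. We need bounds that are uniform in the measure and the sample size, for a union of $N$ balls with random radii, evaluated under a second distribution. Estimating the mass of a ball by exponential tilting is classical; see \citet{dk} for its use with nearest matches.

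\section{Conclusion}\label{sec:conclusion}

For Gaussian features, the asymmetry of Precision and Recall emerges exactly when $\kappa_N$ diverges, and a perfect generator scores zero exactly when $h_N$ diverges. In the second case the symmetric metrics vanish uniformly over rescalings. Under power-law noise, the same failures occur around every compact manifold and persist at all large sample sizes.

Three limitations remain. Our constants are far from optimal, so the bounds establish rates and do not predict numerical scores at a given $N$. The inward transition is located only up to its order of magnitude. Finally, the exact criterion is proved only for Gaussians, and finding its analogue for general distributions is open.

\begin{thebibliography}{99}\small
\bibitem[Agrawal et al.(2022)]{alphareq} K. K. Agrawal, A. K. Mondal, A. Ghosh, and B. Richards. $\alpha$-ReQ: Assessing representation quality in self-supervised learning by measuring eigenspectrum decay. \emph{NeurIPS}, 2022.
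\bibitem[Borell(1974)]{borell} C. Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.} 12, 1974.
\bibitem[Chen and Friedman(2017)]{cf} H. Chen and J. H. Friedman. A new graph-based two-sample test for multivariate and object data. \emph{J. Amer. Statist. Assoc.} 112, 2017.
\bibitem[Dembo and Kontoyiannis(2002)]{dk} A. Dembo and I. Kontoyiannis. Source coding, large deviations, and approximate pattern matching. \emph{IEEE Trans. Inform. Theory} 48, 2002.
\bibitem[Heusel et al.(2017)]{fid} M. Heusel, H. Ramsauer, T. Unterthiner, B. Nessler, and S. Hochreiter. GANs trained by a two time-scale update rule converge to a local Nash equilibrium. \emph{NeurIPS}, 2017.
\bibitem[Khayatkhoei and AbdAlmageed(2023)]{ka} M. Khayatkhoei and W. AbdAlmageed. Emergent asymmetry of precision and recall for measuring fidelity and diversity of generative models in high dimensions. \emph{ICML}, 2023. arXiv:2306.09618.
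\bibitem[Kynk\"a\"anniemi et al.(2019)]{kynk} T. Kynk\"a\"anniemi, T. Karras, S. Laine, J. Lehtinen, and T. Aila. Improved precision and recall metric for assessing generative models. \emph{NeurIPS}, 2019.
\bibitem[Lov\'asz and Vempala(2007)]{lv} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 2007.
\bibitem[Low et al.(2013)]{low} T. Low, C. Borgelt, S. Stober, and A. N\"urnberger. The hubness phenomenon: Fact or artifact? In \emph{Towards Advanced Data Analysis by Combining Soft Computing and Statistics}, Springer, 2013.
\bibitem[Naeem et al.(2020)]{naeem} M. F. Naeem, S. J. Oh, Y. Uh, Y. Choi, and J. Yoo. Reliable fidelity and diversity metrics for generative models. \emph{ICML}, 2020.
\bibitem[Newman et al.(1983)]{nrt} C. M. Newman, Y. Rinott, and A. Tversky. Nearest neighbors and Voronoi regions in certain point processes. \emph{Adv. Appl. Probab.} 15, 1983.
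\bibitem[Preiss(1981)]{preiss} D. Preiss. Gaussian measures and the density theorem. \emph{Comment. Math. Univ. Carolin.} 22, 181--193, 1981.
\bibitem[Preiss et al.(2021)]{prt} D. Preiss, E. Riss, and J. Ti\v{s}er. A set of positive Gaussian measure with uniformly zero density everywhere. \emph{J. Eur. Math. Soc.} 23, 2439--2466, 2021.
\bibitem[Radovanovi\'c et al.(2010)]{hubs} M. Radovanovi\'c, A. Nanopoulos, and M. Ivanovi\'c. Hubs in space: Popular nearest neighbors in high-dimensional data. \emph{JMLR} 11, 2010.
\bibitem[R\"ais\"a et al.(2025)]{raisa} O. R\"ais\"a, B. van Breugel, and M. van der Schaar. Position: All current generative fidelity and diversity metrics are flawed. arXiv:2505.22450, 2025.
\bibitem[Sajjadi et al.(2018)]{sajjadi} M. S. M. Sajjadi, O. Bachem, M. Lucic, O. Bousquet, and S. Gelly. Assessing generative models via precision and recall. \emph{NeurIPS}, 2018.
\bibitem[Salvy et al.(2026)]{gicdm} N. Salvy, H. Talbot, and B. Thirion. GICDM: Mitigating hubness for reliable distance-based generative model evaluation. arXiv:2602.16449, 2026.
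\bibitem[Vashist et al.(2026)]{vashist} C. Vashist, V. Santhosh, T. Engst, Y. Zhang, and K. Li. The fault in our metrics: Revisiting generative model evaluation with Chamfer distance. arXiv:2611.40442, 2026.
\bibitem[Wang et al.(2026)]{wang} Z. Wang, J. Yu, F. Zhang, X. Zhang, and S. Zhao. The Lebesgue differentiation theorem in infinite dimensions. arXiv:2612.15441, 2026.
\end{thebibliography}

\appendix

\section{The Mass of a Gaussian Ball}\label{app:balls}

We use whitened coordinates, so that $\|x\|^2=\sum_j\lambda_jx_j^2$ and the $x_j$ are independent standard normal under $\gamma$. The constants $C,c>0$ may change from line to line, and are universal except in Appendix~\ref{app:manifold}. Put
\[
u_j=t\lambda_j,\qquad \kappa(t)=\sum w_j,\qquad h(t)=\sum w_j^2,\qquad V(t)=\sum a_j^2,\qquad Q_t(x)=\sum a_j^2x_j^2 .
\]
A dot denotes $t\,d/dt$. Directly from the definitions,
\[
\dot a_j=w_j,\qquad |\dot w_j|\le w_j,\qquad \dot\Lambda=V/2,\qquad h\le\min(\kappa,V),\qquad V\le4\Lambda .
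\]
In particular, changing $t$ by a factor $R$ changes each $a_j$ and $w_j$ by at most a factor $R$. Moreover,
\begin{equation}\label{eq:slope}
\dot\Lambda(t)\ge1/8\qquad\text{if } t\ge1/\lambda_1\text{ or }\Lambda(t)\ge1 .
\end{equation}
Indeed, $a_1\ge1/2$ in the first case, and $\Lambda\le V/2$ if all $a_j\le1/2$. Integrating $\dot\Lambda$ shows that for $R\ge2$ the gap $g(R)=\Lambda(T)-\Lambda(T/R)$ satisfies
\begin{equation}\label{eq:gap}
g(R)\ge\frac{V(T)}{12},\qquad g(R)\ge\frac12V(T/R)\log R,\qquad g(R)\ge\min\Big(\frac18\log R,\ \log N\Big).
\end{equation}

We use two published facts. Gaussian measures are log-concave \citep{borell}. A log-concave density on $\mathbb R$ with standard deviation $S$ is at most $1/S$ everywhere, and at least $1/(8S)$ at its mean \citep[Lemma 5.5]{lv}.

\begin{lemma}\label{lem:tilt}
Let $\mu$ be a Gaussian measure and $\Phi$ a continuous convex function with $Z=\int e^{-\Phi}d\mu<\infty$. Suppose $\Phi$ has mean $m$ and variance $S^2-1$ under $e^{-\Phi}\mu/Z$. Then
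\[
\mu(\Phi\le b)\le Ze^b/S\quad\text{for all } b,\qquad \mu(\Phi\le m+1)\ge Ze^{m+1}/(8S).
\]
\end{lemma}
\begin{proof}
The function $b\mapsto e^{-b}\mu(\Phi\le b)/Z$ is log-concave, because $\mu$ is log-concave and $\Phi$ is convex. It is the density of $\Phi+\mathcal E$, where $\Phi$ is sampled under $e^{-\Phi}\mu/Z$ and $\mathcal E$ is an independent standard exponential variable. This sum has mean $m+1$ and variance $S^2$.
\end{proof}

Apply the lemma to $\gamma$ and $\Phi(y)=\frac t2\|x-y\|^2$. Under the tilted measure the $y_j$ are independent $\mathcal N(a_jx_j,1-a_j)$. The normalizer, the value of $S$, and the radius corresponding to the level $m+1$ are
\[
Z_t(x)=\prod_j\frac{e^{-a_jx_j^2/2}}{\sqrt{1+u_j}},\qquad
S_t(x)^2=1+\sum_j a_j^2\Big(\frac12+(1-a_j)x_j^2\Big),\qquad
r_t(x)^2=\frac{2+\sum_j(a_j+w_jx_j^2)}t .
\]
The radius $r_t(x)$ decreases continuously from $\infty$ to $0$ as $t$ grows, so every ball around $x$ equals $B_t(x):=B(x,r_t(x))$ for exactly one $t$. We obtain
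\begin{equation}\label{eq:upper}
\gamma(B(x,r))\le e^{tr^2/2}Z_t(x)/S_t(x)\qquad\text{for all } r,t>0,
\end{equation}
\begin{equation}\label{eq:lower}
\gamma(B_t(x))\ge\frac{e^{tr_t(x)^2/2}Z_t(x)}{8S_t(x)},\qquad\text{where}\quad e^{tr_t(x)^2/2}Z_t(x)=e^{1-\Lambda(t)-Q_t(x)/2}.
\end{equation}
For $1/N\le\epsilon<1$, let $\tau_\epsilon(x)$ be the unique $t$ with $\gamma(B_t(x))=\epsilon$. Since $\gamma(B_t(x))\le e^{1-\Lambda(t)}$, we always have $\tau_\epsilon(x)\le T$. The next lemma shows that it is rarely much smaller.

\begin{lemma}\label{lem:loc}
Let $R_0=e^{64}$, and let $\mu$ have independent centered Gaussian coordinates with variances at most $4$. For $t\le T/R_0$ and $1/N\le\epsilon<1$,
\[
\mu(\tau_\epsilon\le t)\le2N\epsilon\,e^{-(\Lambda(T)-\Lambda(t))/32}.
\]
\end{lemma}
\begin{proof}
Put $D=\Lambda(T)-\Lambda(t)$ and $V=V(t)$, so that $D\ge32V$. If $\tau_\epsilon(x)\le t$, then $\gamma(B_t(x))\le\epsilon$. Since $\log S_t\le V/4+Q_t/2$, inequality \eqref{eq:lower} gives
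\[
Q_t(x)\ge D-V/4-\log(8N\epsilon).
\]
Also $\int e^{Q_t/16}d\mu\le\prod(1-a_j^2/2)^{-1/2}\le e^{V/2}$. Markov's inequality bounds the probability by $(8N\epsilon)^{1/16}e^{V-D/16}$, which suffices.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $\mu$ have independent centered Gaussian coordinates with variances $1+\beta_j\in[1/4,4]$. Put $Z^\mu_t(x)=\int e^{-t\|x-y\|^2/2}d\mu(y)$ and $G_t=Z_t^\mu/Z_t$.
\begin{enumerate}
\item[(i)] $\mu(B_t(x))\le128\,G_t(x)\,\gamma(B_t(x))$ for all $x$ and $t$.
\item[(ii)] $\int G_t\,d\gamma=\prod_j(1+\beta_jw_j)^{-1/2}$. The normalization of $G_t\gamma$ has independent centered Gaussian coordinates with variances at most $4$.
\item[(iii)] $|\dot G_t|\le CG_t\sum|\beta_j|w_j(1+x_j^2)$. If all $\beta_j\ge0$, then $\dot G_t\ge-\frac12G_t\sum\beta_jw_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Passing from $\gamma$ to $\mu$ divides each $a_j$, each $1-a_j$ and each squared whitened coordinate by at most $4$. It therefore divides $S_t(x)$ by at most $16$. Now (i) follows from \eqref{eq:upper} for $\mu$ and \eqref{eq:lower} for $\gamma$. Gaussian integration gives
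\begin{equation}\label{eq:G}
G_t(x)=\prod_j(1+\beta_ja_j)^{-1/2}\exp\Big(\frac{\beta_ja_j^2x_j^2}{2(1+\beta_ja_j)}\Big).
\end{equation}
This yields (ii), with variances $(1+\beta_ja_j)/(1+\beta_jw_j)$. Part (iii) follows from
\[
\frac{\dot G_t}{G_t}=\frac12\sum_jw_j\Big(-\frac{\beta_j}{1+\beta_ja_j}+\Big(1-\frac1{(1+\beta_ja_j)^2}\Big)x_j^2\Big).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:sym}}\label{app:sym}

The plan is to bound the total generated mass of the $N$ real balls. For an expanded generator this total is small. For a nearly correct generator it is small after an exceptional set is removed. Throughout, $\beta=s^2-1$.

Given $X_1$, the mass $U=\gamma(N_K(X_1))$ is the $K$-th smallest of $N-1$ independent uniform variables. Hence $U$ is independent of $X_1$ and $\E(NU)^2\le2K^2$. For a Borel set $M$, suppose that
\begin{equation}\label{eq:hyp}
\frac1\epsilon\int\gamma_s\big(B_{\tau_\epsilon(x)}(x)\setminus M\big)\,d\gamma(x)\le N\epsilon\,\Theta\qquad\text{for all }\epsilon\in[1/N,1).
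\end{equation}
Taking $\epsilon=\max(U,1/N)$ gives $N\,\E\gamma_s(N_K(X_1)\setminus M)\le3K^2\Theta$. By the union bound,
\begin{equation}\label{eq:red}
\Prec(s)\le\gamma_s(M)+3K^2\Theta,\qquad\text{and}\qquad \cRec(s)\le3K^2\Theta\ \text{ if } M=\emptyset .
\end{equation}

\begin{proposition}\label{prop:out}
For $1\le s\le2$ and $R\ge R_0$,
\[
\max\{\Prec(s),\cRec(s)\}\le CK^2\big(e^{-c\beta\kappa_N/R}\log R+e^{-cg(R)}\big).
\]
\end{proposition}
\begin{proof}
Take $M=\emptyset$ and $\mu=\gamma_s$, and write $\tau=\tau_\epsilon(x)$. By Lemma~\ref{lem:compare}(i), the left side of \eqref{eq:hyp} is at most $128\int G_\tau\,d\gamma$. Parts (iii) and (ii) of that lemma give
\[
G_\tau\le G_T+\frac12\int_0^T\beta\kappa(t)\,G_t\,1(\tau\le t)\frac{dt}t,\qquad \int G_t\,d\gamma\le e^{-\beta\kappa(t)/4}.
\]
On $[T/R,T]$ we have $\kappa(t)\ge\kappa_N/R$. After integration in $x$, this range and the term $G_T$ therefore contribute at most $Ce^{-\beta\kappa_N/(8R)}\log R$.

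For $t\le T/R$, apply Lemma~\ref{lem:loc} to the normalization of $G_t\gamma$. The remaining contribution is at most
\[
N\epsilon\int_0^{T/R}\beta\kappa(t)\,e^{-\beta\kappa(t)/4}\,e^{-(\Lambda(T)-\Lambda(t))/32}\,\frac{dt}t .
\]
Where $t\ge1/\lambda_1$, we use $\beta\kappa e^{-\beta\kappa/4}\le C$ and $dt/t\le8\,d\Lambda$, from \eqref{eq:slope}. That part of the integral is at most $Ce^{-g(R)/32}$. Where $t\le1/\lambda_1$, the ratio $\kappa(t)/(t\sum\lambda_j)$ lies in $[1/4,1]$, so $\beta\kappa e^{-\beta\kappa/4}\,dt/t$ has total mass at most $16$. That part is also at most $Ce^{-g(R)/32}$. Now apply \eqref{eq:red}.
\end{proof}

The exceptional set consists of the points with unusually little energy near the cutoff.

\begin{lemma}\label{lem:hub}
Let $R\ge1$ and $\theta=1/(32R)$, and suppose $|\beta|\kappa_N\le\theta^2h_N/R$. There are a Borel set $M$ and a measure $\mu$ as in Lemma~\ref{lem:compare} such that
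\[
\gamma_s(M)\le e^{-\theta^2h_N/2},\qquad 1_{M^c}\gamma_s\le e^{3\theta^2h_N/2}\mu,
\]
and, for all $t\in[T/R,T]$,
\[
\int G_t\,d\gamma\le e^{-3\theta^2h_N},\qquad \sum_j|\beta_j|w_j(t)\le h_N .
\]
\end{lemma}
\begin{proof}
Write $w_j^*=w_j(T)$ and put
\[
F(y)=\sum_jw_j^*\big(y_j^2/s^2-1\big),\qquad M=\{F\le-2\theta h_N\}.
\]
Since $-\log(1-v)-v\le v^2$ for $|v|\le1/2$, we have $\int e^{\pm\theta F/2}d\gamma_s\le e^{\theta^2h_N/2}$. Markov's inequality gives the bound on $\gamma_s(M)$. Let $\mu$ be the normalization of $e^{\theta F/2}\gamma_s$. The second bound follows from $1_{M^c}\le e^{\theta F/2+\theta^2h_N}$.

The variances of $\mu$ are $1+\beta_j=s^2/(1-\theta w_j^*)$. As $|\beta|\le\theta^2$, we get
\[
\beta_j\ge\theta w_j^*/2-|\beta|,\qquad |\beta_j|\le2(|\beta|+\theta w_j^*).
\]
For $t\in[T/R,T]$ we have $w_j^*/R\le w_j(t)\le Rw_j^*$, and the last assertion follows. Finally, $\log(1+v-v')\ge v/2-2v'$ for $v,v'\in[0,1/2]$. Lemma~\ref{lem:compare}(ii) thus gives
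\[
\int G_t\,d\gamma\le\exp\Big(-\frac{\theta h_N}{8R}+R|\beta|\kappa_N\Big)\le e^{-4\theta^2h_N+\theta^2h_N}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Put $\theta=1/(32R_0)$ and $\delta=\theta^2/R_0$. If $\beta\kappa_N\ge\delta h_N$, then Proposition~\ref{prop:out} with $R=R_0$, together with $g(R_0)\ge h_N/12$, gives
\begin{equation}\label{eq:outexp}
\max\{\Prec(s),\cRec(s)\}\le CK^2e^{-ch_N}.
\end{equation}

Next suppose $|\beta|\kappa_N\le\delta h_N$. Take $M$ and $\mu$ from Lemma~\ref{lem:hub} with $R=R_0$, and split the integral in \eqref{eq:hyp} according to the value of $\tau=\tau_\epsilon(x)$.

By Lemma~\ref{lem:compare}(ii) and (iii),
\[
\int\sup_{T/R_0\le t\le T}G_t\,d\gamma\le\int G_T\,d\gamma+\int_{T/R_0}^T\int|\dot G_t|\,d\gamma\,\frac{dt}t\le C(1+h_N)e^{-3\theta^2h_N}.
\]
By Lemma~\ref{lem:compare}(i), the points with $\tau\ge T/R_0$ contribute at most $C(1+h_N)e^{-3\theta^2h_N/2}$.

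For the other points we ignore $M$ and apply Lemma~\ref{lem:compare}(i) to $\gamma_s$ itself. Write $V=V(T)$. We have $|\beta|\le\delta$ and $|\beta|\sum a_j(T)=|\beta|(\kappa_N+V)\le2\delta V$. By \eqref{eq:G}, the function $G_t$ belonging to $\gamma_s$ is at most $e^{2\delta V+\delta Q_T(x)}$ for every $t\le T$. This majorant has $L^2(\gamma)$ norm at most $e^{4\delta V}$. Lemma~\ref{lem:loc} and \eqref{eq:gap} give $\gamma(\tau\le T/R_0)\le2N\epsilon e^{-V/384}$. By the Cauchy--Schwarz inequality, these points contribute at most
\[
CN\epsilon\,e^{4\delta V-V/768}\le CN\epsilon\,e^{-ch_N}.
\]
So \eqref{eq:hyp} holds with $\Theta=Ce^{-ch_N}$. Together, \eqref{eq:red} and \eqref{eq:outexp} prove the first assertion.

The first assertion bounds $\sPrec(s)$ when $s^2\ge1-\delta h_N/\kappa_N$. For smaller $s$ we have $(s^{-2}-1)\kappa_N\ge\delta h_N$, so \eqref{eq:outexp} bounds $\cPrec(s)=\cRec(1/s)$. The bound on $\sRec$ follows from \eqref{eq:swap}.
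\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The assertions that Precision tends to zero follow from Appendix~\ref{app:sym}. Those with $h_N\to\infty$ are contained in Theorem~\ref{thm:sym}. If $(s-1)\kappa_N\to\infty$, then Proposition~\ref{prop:out} and \eqref{eq:gap} give $\limsup\Prec(s)\le CK^2R^{-c}$ for every $R\ge R_0$. Passing to subsequences proves the ``if'' part of (a).

For the other assertions we must show that a generated point $y$ is covered. We construct an ellipsoid of centers that is likely to contain a real sample, such that the ball from any of these centers to $y$ has small mass.

\paragraph{Step 1: the ellipsoid.} Fix $y\in H$ and $t>0$, and put
\[
\Phi(x)=\tfrac t2\|x-y\|^2+\log Z_t(x).
\]
This function is convex because $u_j\ge a_j$. Let $k_j=w_j/(1-w_j)$, so that $w_j\le k_j\le\frac43w_j\le\frac13$. Gaussian integration gives
\begin{equation}\label{eq:ell}
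\ell_t(y):=\int e^{-\Phi}d\gamma=\prod_j(1+k_j)^{1/2}e^{-k_jy_j^2/2}.
\end{equation}
Under $\tilde\gamma=e^{-\Phi}\gamma/\ell_t(y)$ the coordinates are independent, with
\begin{equation}\label{eq:reverse}
x_j\sim\mathcal N\Big(\frac{a_jy_j}{1-w_j},\ \frac{1-a_j}{1-w_j}\Big).
\end{equation}
Put $\varphi(u)=\log(1+u)-u/(1+u)$, so that $\Lambda=\frac12\sum\varphi(u_j)$. The relative entropy of $\tilde\gamma$ with respect to $\gamma$ is
\[
J_t(y)=\frac12\sum_j\Big(\varphi(u_ja_j)+\frac{a_j^2y_j^2}{(1-w_j)^2}\Big).
\]
Under $\tilde\gamma$, the mean of $\Phi$ is $m=-J_t(y)-\log\ell_t(y)$, and one plus its variance is
\[
\tilde S^2=1+\sum_j\Big(\frac{a_j^4}{2(1-w_j)^2}+\frac{a_j^2(1-a_j)y_j^2}{(1-w_j)^3}\Big)\le1+V(t)+3Q_t(y).
\]
Let $E=\{\Phi\le m+1\}$ and $\Psi_t(y)=J_t(y)+\log\tilde S-1$. By Lemma~\ref{lem:tilt},
\begin{equation}\label{eq:E}
\tfrac18e^{-\Psi_t(y)}\le\gamma(E)\le e^{-\Psi_t(y)}.
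\end{equation}
By \eqref{eq:upper} and $S_t(x)^2\ge1+V(t)/2$, every $x\in E$ satisfies
\begin{equation}\label{eq:rho}
\gamma\big(B(x,\|x-y\|)\big)\le e^{-\Psi_t(y)}\varrho_t(y),\qquad \varrho_t(y):=\frac{\sqrt{2+6Q_t(y)/V(t)}}{\ell_t(y)} .
\end{equation}

\paragraph{Step 2: covering $y$.} Let $1\le L\le N/2$, and suppose that $\Psi_t(y)=\log(N/L)$. By \eqref{eq:E}, some real sample lies in $E$ with probability at least $1-e^{-L/8}$. Condition on the smallest index of such a sample and on its value $x$. The other samples are then independent, with law $\gamma$ or $\gamma(\cdot\mid E^c)\le2\gamma$. By \eqref{eq:rho}, each falls in $B(x,\|x-y\|)$ with probability at most $2L\varrho_t(y)/N$. If fewer than $K$ of them do, then $y\in N_K(x)$. Therefore
\begin{equation}\label{eq:cover}
\Pp(y\notin\hat S_r)\le e^{-L/8}+\frac{2L\varrho_t(y)}K,\qquad
\Pp(y\in\hat S_r)\ge(1-e^{-L/8})\Big(1-\frac{2L\varrho_t(y)}N\Big)_+^N .
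\end{equation}

\paragraph{Step 3: finding $t$.} Let $y=sz$ with $z\sim\gamma$, and suppose $R\ge\max(16,L^{16})$ and $N\ge L^2$. We claim that $\Psi_t(y)=\log(N/L)$ has a solution in $[T/R,RT]$, except with probability at most
\begin{equation}\label{eq:fail}
52/\log R+(R/8)^{-1/4}.
\end{equation}
Since $\Psi_t(y)$ is continuous in $t$, it suffices to examine the two endpoints.

At $t=T/R$ we have $\Psi_t\le\Lambda(t)-1+V(t)+3Q_t(y)$. By \eqref{eq:gap}, the mean of $V(t)+3Q_t(y)$ is at most $13V(t)\le26g(R)/\log R$, and $g(R)\ge2\log L$. So, except with probability $52/\log R$,
\[
\Psi_t\le\Lambda(t)-1+g(R)/2=\log N-g(R)/2\le\log(N/L).
\]

At $t=RT$, we have $\varphi(u_ja_j)\ge\varphi(u_j/8)$ when $u_j\ge1$, and $\varphi(u_j/8)\le u_j^2/128\le a_j^2/32$ when $u_j<1$. Hence
\[
2J_t(y)\ge2\Lambda(t/8)+\Sigma,\qquad \Sigma=\sum_{u_j<1}a_j^2\Big(\frac{z_j^2}4-\frac1{32}\Big).
\]
Here $\E e^{-\Sigma}=\prod_{u_j<1}e^{a_j^2/32}(1+a_j^2/2)^{-1/2}\le1$. By \eqref{eq:slope}, $2\Lambda(t/8)\ge2\Lambda(T)+\frac14\log(R/8)$. So, except with probability $(R/8)^{-1/4}$, we have $J_t(y)\ge\Lambda(T)$ and thus $\Psi_t\ge\log N$. This proves the claim.

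\paragraph{Step 4: the size of $\varrho$.} Fix $R$, and let $\varrho^*$ be the supremum of $\varrho_t(y)$ over $t\in[T/R,RT]$. On this interval $Q_t(y)/V(t)\le R^4Q_T(y)/V(T)$, whose mean is at most $4R^4$. From \eqref{eq:ell} and $\log(1+k)\ge k-k^2/2$,
\begin{equation}\label{eq:logell}
-2\log\ell_t(y)\le\Xi(t)+s^2\sum_jk_j(z_j^2-1),\qquad \Xi(t):=\sum_j\Big((s^2-1)k_j+\frac{k_j^2}2\Big).
\end{equation}
Since $|\dot k_j|\le2w_j$, the random sum and its dotted derivative both have $L^2$ norm at most $CR\sqrt{h_N}$ on the interval. Integrating the derivative shows that the supremum of its absolute value is $O_{\Pp}(\sqrt{h_N})$. Consequently
\[
2\log\varrho^*\le\sup_{T/R\le t\le RT}\Xi(t)+O_{\Pp}\big(1+\sqrt{h_N}\big).
\]

If $s\le1$, then $\Xi(t)\le-(1-s)\kappa_N/R+R^2h_N$. If $s\le0.9$, then $k_j\le1/3$ gives
\begin{equation}\label{eq:nine}
\Xi(t)\le-\kappa(t)/50\le-\kappa_N/(50R).
\end{equation}
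Under either condition in (b) for convergence to one, it follows that $\varrho^*\to0$ in probability. Use the first inequality of \eqref{eq:cover} and the bound \eqref{eq:fail}, and let $N$, $R$ and $L$ tend to infinity in this order. We obtain $\Prec(s)\to1$.

If $h_N+(s-1)_+\kappa_N$ is bounded, then $\varrho^*$ is bounded in probability, and it does not depend on $K$. The same argument, with the limits taken in the order $N,K,R,L$, proves (c). Finally, the second inequality of \eqref{eq:cover}, with $L=1$ and $R$ large, gives $\liminf\Prec(s)>0$ for every fixed $K$. Applied along a subsequence, this proves the ``only if'' part of (a). \qed

\section{Proof of Theorem~\ref{thm:manifold}}\label{app:manifold}

We prove that Precision is $O(N^{-c})$ for $s\ge1$, that cRecall is $O(N^{-c})$ for $s>1$, and that Precision tends to one for $s\le0.9$. Exchanging the samples replaces $(\gamma,s)$ by $(\gamma_s,1/s)$, and $\gamma_s$ again has a power-law spectrum. These three statements therefore imply the theorem.

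Constants may now depend on $\pi,\gamma,s,K$, and $N$ is large. For $t\ge1$, each of $\Lambda$, $V$, $\kappa$, $h$, $\sum a_j$ and $\sum\log(1+u_j)$ is of order $t^{1/\alpha}$. In particular $T\asymp(\log N)^\alpha$. Partition the support of $\pi$ into $N^{o(1)}$ Borel cells of diameter at most $\eta=(\log N)^{-\alpha-2}$. For $\zeta\sim\pi$, let $q(\zeta)$ be the $\pi$-mass of its cell, so that $\E[1/q(\zeta)]\le N^{o(1)}$.

\subsection{The case $s\ge1$}

We first need a bound valid for all balls. Put $I_t(x)=\Lambda(t)+Q_t(x)/2$. Since $S_t^2\le1+2I_t$, inequality \eqref{eq:lower} gives
\begin{equation}\label{eq:I}
\gamma(B_t(x))\ge c\,e^{-21I_t(x)/20}.
\end{equation}
The product formulas show that $Z^{\gamma_s}_{t/s^2}(x)\le Z_t(x)^{1/s^2}$. Markov's inequality at parameter $t/s^2$ then gives
\[
\gamma_s(B_t(x))\le e^{(1-I_t(x))/s^2}\le C\gamma(B_t(x))^{1/5}.
\]
Averaging over translates and using Jensen's inequality, we get
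\begin{equation}\label{eq:fifth}
p_s(B)\le Cp_1(B)^{1/5}\qquad\text{for every ball } B.
\end{equation}

Write $X_1=\zeta+x$ and $Y_1=\zeta'+y$ as signal plus noise. As before, $U=p_1(N_K(X_1))$ is independent of $(\zeta,x)$ and $\E(NU)^2\le2K^2$. Put $\epsilon=\max(U/q(\zeta),1/N)$. For large constants $R$ and $A$, call the outcome \emph{good} if
\[
\epsilon<1,\qquad \tau:=\tau_\epsilon(x)\ge T/R,\qquad \sum_ja_j(T)x_j^2\le A\log N,
\]
and \emph{bad} otherwise.

\paragraph{Bad outcomes.} We have $\int e^{9I_t/10}d\gamma\le e^{C\Lambda(t)}$. By \eqref{eq:I} and Markov's inequality, $\gamma(\tau_\epsilon\le t)\le C\epsilon^{6/7}e^{C\Lambda(t)}$. Choose $R$ so that $e^{C\Lambda(T/R)}\le N^{1/35}$. Since $\int\exp(\frac14\sum a_jx_j^2)\,d\gamma\le\exp(\frac12\sum a_j)$, we can choose $A$ so that the third condition fails with probability at most $1/N$. Given $(U,\zeta)$, the outcome is thus bad with probability at most $C\epsilon^{6/7}N^{1/35}$. This is trivially true when $\epsilon\ge1$ as well. By \eqref{eq:fifth},
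\begin{equation}\label{eq:bad}
N\,\Pp\big(Y_1\in N_K(X_1),\ \text{bad}\big)\le CN^{36/35}\,\E\big[U^{1/5}\epsilon^{6/7}\big]\le N^{-1/35+o(1)}.
\end{equation}

\paragraph{Good outcomes.} If $s>1$, put $M=\emptyset$, $\mu=\gamma_s$ and $\Gamma=1$. If $s=1$, take $M$ and $\mu$ from Lemma~\ref{lem:hub} with $2R$ in place of $R$, and put $\Gamma=e^{3\theta^2h_N/2}$. In both cases
\begin{equation}\label{eq:both}
\gamma_s(M)\le N^{-c},\qquad 1_{M^c}\gamma_s\le\Gamma\mu,\qquad \Gamma\int G_t\,d\gamma\le N^{-c}\quad\text{for } t\in[T/(2R),T].
\end{equation}

Fix a good outcome and put $r=r_\tau(x)$. The ball $B(X_1,r+\eta)$ contains every point whose signal is in the cell of $\zeta$ and whose noise is in $B(x,r)$. Its $p_1$-mass is therefore at least $q(\zeta)\epsilon\ge U$, so it contains $N_K(X_1)$. With $\omega=\zeta-\zeta'$, the event $Y_1\in N_K(X_1)$ thus forces $y\in B(x+\omega,r+\eta)$.

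On a good outcome, $\tau r^2$ and $S_\tau(x)^2$ are at most $C\log N$. So is $-\dot Z_t(x)/Z_t(x)=\frac12\sum(a_j+w_jx_j^2)$ for $t\le T$. For $t\in[\tau e^{-1/\log N},\tau]$, it follows that $Z_t(x)\le CZ_\tau(x)$ and $t(r+\eta)^2\le\tau r^2+C$. By Markov's inequality and \eqref{eq:lower}, for all such $t$,
\[
\mu\big(B(x+\omega,r+\eta)\big)\le e^{t(r+\eta)^2/2}Z_t^\mu(x+\omega)\le C\epsilon\sqrt{\log N}\ \frac{Z^\mu_t(x+\omega)}{Z_t(x)} .
\]
Averaging over these $t$ and enlarging the range of integration gives
\[
\mu\big(B(x+\omega,r+\eta)\big)\le\epsilon N^{o(1)}\int_{T/(2R)}^T\frac{Z^\mu_t(x+\omega)}{Z_t(x)}\,\frac{dt}t .
\]
The noise $x$ is independent of $(\epsilon,\omega)$. For every $\omega\in H$, Fubini's theorem and \eqref{eq:ell} give
\[
\int\frac{Z^\mu_t(x+\omega)}{Z_t(x)}\,d\gamma(x)=\int\ell_t(y-\omega)\,d\mu(y)\le\int\ell_t\,d\mu=\int G_t\,d\gamma .
\]
The inequality holds because the shift multiplies the Gaussian integral in coordinate $j$ by $\exp\big(-k_j\omega_j^2/(2+2k_j(1+\beta_j))\big)\le1$. Using \eqref{eq:both} and $N\,\E\epsilon\le N^{o(1)}$, we obtain
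\[
N\,\Pp\big(Y_1\in N_K(X_1),\ y\notin M,\ \text{good}\big)\le N^{-c+o(1)}.
\]
Adding \eqref{eq:bad} and $\gamma_s(M)$ bounds the expected Precision. When $s>1$ the set $M$ is empty, so the same sum bounds the expected cRecall.

\subsection{The case $s\le0.9$}

Write $Y_1=\zeta'+y$, and use the notation of Step~1 in Appendix~\ref{app:main}. Fix $\chi\in(0,1/2)$. The mean $\E J_t(y)$ is continuous in $t$ and of order $t^{1/\alpha}$ for $t\ge1$. We can therefore choose a deterministic $t$ with $\E J_t(y)=(1-\chi)\log N$, and then $t\asymp T$ uniformly in $\chi$. By \eqref{eq:logell}, \eqref{eq:nine}, and the inequalities of Chebyshev and Markov, with probability tending to one,
\begin{equation}\label{eq:typ}
J_t(y)=(1-\chi+o(1))\log N,\qquad \tilde S\le\log N,\qquad \ell_t(y)\ge N^{c_1},\qquad q(\zeta')\ge N^{-\chi/2}.
\end{equation}
Here $c_1>0$ does not depend on $\chi$, so we may take $\chi<c_1$. We work on this event.

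Call a real sample a \emph{candidate} if its signal is in the cell of $\zeta'$ and its noise is in $E$. By \eqref{eq:E}, $\gamma(E)=N^{\chi-1+o(1)}$, so a candidate exists with probability tending to one. Let $\zeta+x$ be the one of smallest index. The ball $B=B(\zeta+x,\|x-y\|+\eta)$ contains $Y_1$, and Markov's inequality gives
\begin{equation}\label{eq:mass}
p_1(B)\le e^{\Phi(x)}\ e^{t\eta\|x-y\|+t\eta^2/2}\int\frac{Z_t(x+\zeta-\zeta'')}{Z_t(x)}\,d\pi(\zeta'').
\end{equation}
Since $x\in E$, the first factor is at most $e^{1-J_t(y)}/\ell_t(y)\le N^{\chi-1-c_1+o(1)}$.

To bound the other two factors, note that given $Y_1$'s signal and noise, $x$ is independent of $\zeta$ and has law $\gamma(\cdot\mid E)$. By \eqref{eq:E}, this law is at most $8\tilde S\,\tilde\gamma\le8(\log N)\tilde\gamma$. At the cost of a factor $8\log N$, we may thus bound expectations of nonnegative functions by drawing $y\sim\gamma_s$ and then $x$ from \eqref{eq:reverse}. Under that law the $x_j$ are independent centered Gaussians, with variances
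\[
v_j=1+\frac{a_j^2(s^2-1+w_j)}{(1-w_j)^2}\le1+\frac{a_j^2w_j}{(1-w_j)^2}.
\]
Because $a_j^2\le1-w_j$, we have $v_j\le2$ and $a_jv_j\le a_j+(1-a_j)=1$. Hence, for every $\omega\in H$,
\[
\E\,\frac{Z_t(x+\omega)}{Z_t(x)}=\exp\Big(\frac12\sum_ja_j(a_jv_j-1)\omega_j^2\Big)\le1,\qquad \E\big[-\log Z_t(x)\big]\le C\log N .
\]
So, with probability tending to one, the integral in \eqref{eq:mass} is at most $(\log N)^2$ and $-2\log Z_t(x)\le(\log N)^3$. As $\Phi(x)\le0$, the latter bound gives $t\|x-y\|^2\le(\log N)^3$. By the choice of $\eta$, the middle factor in \eqref{eq:mass} is then bounded.

We conclude that $Np_1(B)\to0$ in probability. Given the first candidate and its index, each other real sample has law at most $2p_1$. With probability tending to one, none of them lies in $B$. In that case $B\subset N_K(\zeta+x)$, and $Y_1$ is covered. \qed

\end{document}
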